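\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\bf R}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cU}{{\cal U}}
\newenvironment{pf}{\par\noindent(Proof)\par}{\par\hfill(Q.E.D.)\par\medskip}

\title{Exact learning coefficients of deep ReLU networks\\ with redundant units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract} :

Neural networks with ReLU units are singular learning models whose error functions are not analytic. For one hidden layer, Aoyagi divided the units into groups and expressed the learning coefficient as a sum of coefficients of linear networks.

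We determine the local learning coefficient and its order for any number of hidden layers and groups of any size, under three explicit nondegeneracy conditions. The formula accounts for a cubic error that appears when the units of a group separate, and this also corrects the formula for one hidden layer. Without these conditions, we determine the global learning coefficient for almost every true network. The local formula carries over to Softmax outputs.

\section{Introduction}

The learning coefficient $\lambda$ and its order $\theta$ measure the volume of the parameters that nearly realize the true distribution. In singular models they replace the parameter count in information criteria \cite{Wa}. They are estimated numerically for large ReLU networks \cite{Lau}, but the exact values used to test the estimates come from linear networks.

Aoyagi \cite{Ao25} formulated the problem for deep ReLU networks and gave a formula for three-layer networks, that is, for one hidden layer \cite[Theorem 6]{Ao25}. There, $\lambda$ is a sum over groups of hidden units, and each summand is the coefficient of a linear network.

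In this paper, we treat arbitrary depth. Two new effects have to be handled. First, groups in different layers interact, so the problem does not separate into one problem per group. Second, the activation regions cannot be held fixed: when the units of a group move apart by a distance $\eta$, a thin new region opens and contributes $\eta^3$ to the error. Our main result, Theorem \ref{th:main}, has the form
\[
\lambda=\frac M2+\min_{U\supset U'}\Big\{\frac{Q(U)}6+\frac{Q(U')}3\Big\}.
\]
Here $M$ is the number of outputs, $U,U'$ are families of subspaces preserved by the true weights, and $Q$ is an explicit quadratic function of their dimensions. The order $\theta$ is given by the longest chain of minimizers. The second effect is already present for one hidden layer, where a two-unit example has $\lambda=4/3$ instead of $1$.

\section{Bayesian learning theory}

Let $X\subset\R^N$ be compact with nonempty interior, and let the input density $q(x)$ on $X$ lie between two positive constants. A network with widths $H_0=N,H_1,\dots,H_L,H_{L+1}=M$ and parameter $w=\{A^{(\ell)},B^{(\ell)}\}$ is given by
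\[
z^{(1)}=A^{(1)}x+B^{(1)},\quad
z^{(\ell+1)}=A^{(\ell+1)}(z^{(\ell)})_++B^{(\ell+1)},\quad f(x,w)=z^{(L+1)},
\]
where $t_+=\max\{t,0\}$ acts entrywise. We number the layers from the input, whereas \cite{Ao25} starts from the output. A star denotes the value at a true parameter $w^*$. With standard Gaussian noise on the output, the Kullback--Leibler divergence is
\[
K(w)=\frac12\int_X\|f(x,w)-f(x,w^*)\|^2q(x)\,dx .
\]
For analytic models, Watanabe \cite{Wa} showed that the normalized free energy of $n$ samples is $\lambda\log n-(\theta-1)\log\log n+O_p(1)$, where $\lambda$ is the real log canonical threshold of $K$. A true parameter with smaller local $\lambda$ is in this sense more efficient.

Exact values are known for reduced rank regression \cite{AW} and for deep linear networks \cite{Ao24}. Pepin Lehalleur and Rim\'anyi \cite{LR} related the latter to a quadratic integer program. Treisman \cite{Tr} obtained the local values for reduced rank regression, sorting matrices by the sizes of their singular values, and we use the same principle. Kurumadani \cite{Ku} gave upper bounds for three-layer networks with analytic activations. For deep ReLU networks with bounded inputs, Nagayasu and Watanabe \cite{NW} bounded the coefficient of $\log n$ by half the number of parameters of the true network.

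Several other ingredients have precedents. Cubic behaviour of the loss was found in work on the optimization of shallow ReLU networks \cite{ZGJ,XD}. Path activations were used for identifiability in \cite{SG}, and the splitting of units goes back to \cite{FA}. The matrices $R_g,P_g$ below are analogues of Kalman's reachability and observability matrices \cite{Ka}.

\section{Log canonical threshold}

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, continued by zeros. Since $K$ need not be analytic, we use the volume form of the definition.

\begin{definition}
A continuous function $K\ge0$ with $K(w^*)=0$ has threshold $\lambda$ and order $\theta$ at $w^*$ if, for every sufficiently small neighborhood $V$ of $w^*$,
\[
\Vol\{w\in V:K(w)\le\varepsilon\}\asymp\varepsilon^\lambda(\log1/\varepsilon)^{\theta-1}\qquad(\varepsilon\to0).
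\]
\end{definition}

In that case $\lambda=\sup\{c:K^{-c}\mbox{ is integrable near }w^*\}$, which is the definition in \cite{Ao25}. Also $\int_Ve^{-nK}\varphi\,dw\asymp n^{-\lambda}(\log n)^{\theta-1}$ for a positive continuous prior $\varphi$. For analytic $K$, the pair is the one given by resolution of singularities \cite{Wa}. It is unchanged by a diffeomorphism or by passing to a comparable function. Adding the square of a new variable adds $1/2$ to $\lambda$ and preserves $\theta$.

We need two volume estimates. Let $\tau$ be a positive integer and $\delta=e^{-\tau}$. A \emph{profile} is a nondecreasing list of integers in $[0,\tau]$. For profiles $a=(a_1,\dots,a_p)$ and $b=(b_1,\dots,b_h)$, put
\[
D_a={\rm diag}(e^{-a_i}),\qquad \alpha(t)=\#\{i:a_i\le t\},\qquad\beta(t)=\#\{j:b_j\le t\}.
\]
The time $t$ always runs over $0,1,\dots,\tau-1$. We assume $b_1=\dots=b_r=0$ for a given $0\le r\le h$, and we set $b_j=\tau$ for $h<j\le h+r$. Constants do not depend on $\tau,a,b$.

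\begin{lemma}\label{lem:up}
Let $F$ be a bounded $p\times r$ matrix with $s_r(D_aF)\gtrsim1$ (no condition if $r=0$). The bounded $p\times h$ matrices $G$ with $s_j(D_a(F,G))\lesssim e^{-b_j}$ for $1\le j\le h+r$ form a set of volume
\[
\lesssim\exp\Big(-\sum_t(\alpha(t)-\beta(t))_+(h+r-\beta(t))\Big).
\]
\end{lemma}

\begin{pf}
Choose a set $I$ of $r$ rows on which the minor of $D_aF$ is bounded away from zero. Then $F_I^{-1}$ is bounded. Replace $G_{I^c}$ by the bounded matrix $G'=G_{I^c}-F_{I^c}F_I^{-1}G_I$, which preserves volume. Row and column operations, bounded together with their inverses, turn $D_a(F,G)$ into ${\rm diag}(I_r,Y)$, where $Y=(e^{-a_i}G'_{ic})$. Hence $s_j(Y)\lesssim e^{-b_{r+j}}$.

Apply Gaussian elimination to $Y$, each time taking an entry of largest modulus as the pivot $\pi_j$. Outside a null set, this continues until no row or no column remains. There are finitely many sequences of pivot positions, so we may fix one. The triangular factors have unit diagonal and entries of modulus at most $1$, and $|\pi_{j+1}|\le2|\pi_j|$. Therefore $|\pi_j|\lesssim s_j(Y)$.

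Perform the same elimination on $G'$. Its entries at most double in each step, because the pivot is largest in its own row. Record each entry at the step $j$ at which its row or column is removed. A recorded value is the original entry minus a function of the values recorded earlier, so passing to the recorded values preserves volume. A value recorded in row $i$ at step $j$ has modulus
\[
\lesssim\min\{1,e^{a_i-b_{r+j}}\}=\exp(-\#\{t:a_i\le t<b_{r+j}\}).
\]
Fix $t$. The entries with $b_{r+j}>t$ are those that remain after $\beta(t)-r$ steps. They fill $h+r-\beta(t)$ columns, and at least $(\alpha(t)-\beta(t))_+$ of their rows have $a_i\le t$. Multiplying the bounds proves the lemma.
\end{pf}

\begin{lemma}\label{lem:low}
Assume $\beta(t)\le\alpha(t)$ for all $t$. Let $G^*$ be a $p\times h$ matrix with nonzero leading $r\times r$ minor, such that $G^*_{ij}=0$ whenever $a_i<b_j$. For each small $\kappa>0$ there is a set of matrices $G=G^*+O(\kappa)$, of volume
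\[
\gtrsim\exp\Big(-\sum_t(\alpha(t)-\beta(t))(h+r-\beta(t))\Big),
\]
each of which has an $h\times h$ matrix $T=I+O(\kappa)$ such that
\begin{itemize}
\item[(i)] $\|D_aGTy\|+\delta\|y\|\asymp\|D_by\|$ for all $y\in\R^h$;
\item[(ii)] the first $r$ columns of $D_a(GT-G^*)$ are $O(\delta)$.
\end{itemize}
The constants may depend on $G^*$ and, except for those in $O(\kappa)$, on $\kappa$.
\end{lemma}

\begin{pf}
Put $k=\beta(\tau-1)$ and $k_j=\min\{j-1,k\}$. Then $a_j\le b_j$ for $j\le k$. Extend $G^*$ by $r$ zero columns. We choose columns $\Lambda_j$ successively, starting with $\Lambda_j=G^*_j$ for $j\le r$. For $r<j\le h+r$, take
\[
\Lambda_{ij}=G^*_{ij}\quad(i\le k_j),\qquad
|\Lambda_{ij}-G^*_{ij}|\le\kappa\min\{1,e^{a_i-b_j}\}\quad(i>k_j),
\]
and put $\Gamma_j=\Lambda_j+\sum_{i\le k_j}\sigma_{ij}\Lambda_i$ with $|\sigma_{ij}|\le\kappa$.

The numbers $\tilde\Lambda_{ij}=e^{b_j-a_i}\Lambda_{ij}$ are bounded. Let $m_j$ be the leading $j\times j$ minor of $\tilde\Lambda$, with $m_0=1$. By assumption $|m_r|\gtrsim1$. For $r<j\le k$, the entry $\tilde\Lambda_{jj}$ ranges over an interval of length $2\kappa$, and $m_j$ is affine in it with slope $m_{j-1}$. Discarding at most half of the interval, we ensure $|m_j|\ge\kappa|m_{j-1}|/2$. Thus $|m_j|\gtrsim1$ for $r\le j\le k$.

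Given the earlier columns, $\Gamma_j$ is an affine function of its $p$ free variables, with determinant $\pm m_{k_j}\prod_{i\le k_j}e^{a_i-b_i}$. So it ranges over a set of volume
\[
\gtrsim\prod_{i\le k_j}e^{a_i-b_i}\prod_{i>k_j}\min\{1,e^{a_i-b_j}\}
=\exp\Big(-\sum_{t<b_j}(\alpha(t)-\beta(t))\Big).
\]
Indeed, a time $t<b_j$ is counted once for each $i$ with $\beta(t)<i\le\alpha(t)$, and a time $t\ge b_j$ is not counted. Define the columns of $G$ by $G_j=G^*_j+\Gamma_{h+j}$ for $j\le r$ and $G_j=\Gamma_j$ for $r<j\le h$. Multiplying over $j$ gives the asserted volume.

Now keep only the first $h$ columns in $\Lambda$ and $\tilde\Lambda$. By construction,
\[
G=\Lambda T^{-1}+(\Lambda_{h+1},\dots,\Lambda_{h+r},0,\dots,0)
\]
with $T=I+O(\kappa)$. Hence $D_aGT=D_a\Lambda+O(\delta)=\tilde\Lambda D_b+O(\delta)$. This gives (ii). It also gives (i), since $|m_k|\gtrsim1$ and $b_j=\tau$ for $j>k$.
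\end{pf}

\section{Multiple-layered networks of groups}\label{sec:lin}

In this section, we solve the algebraic problem to which the ReLU case will be reduced.

Each layer $\ell=1,\dots,L$ consists of a nonempty finite set of \emph{groups} $g$, of sizes $h_g$. Each group is labelled \emph{switching} or \emph{linear}, and $\ell(g)$ is its layer. Layer $L+1$ consists of the output $o$, with $h_o=M$. Write $g\to v$ if $v$ lies in the layer after $g$. The variables are $h_v\times h_g$ matrices $A_{vg}$ for $g\to v$, and $h_g\times n_g$ source matrices $S_g$, where $n_g\ge0$. Define block rows $R$ and block columns $P$ by
\[
R_g=\big(S_g,(A_{gg'}R_{g'})_{g'\to g}\big),\qquad R_o=(A_{og}R_g)_{g\to o},
\]
\[
P_o=I_M,\qquad P_g=(P_vA_{vg})_{g\to v}.
\]
Thus $R_g$ lists the products along all paths from a source to $g$, and $P_g$ lists those from $g$ to the output. At a given point $w^*$, put
\[
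r_g=\rank P_g^*R_g^*,\qquad \cN_g=\im R_g^*\cap\ker P_g^*,\qquad\cN_o=0 .
\]
Note that $A_{vg}^*\cN_g\subset\cN_v$.

\begin{definition}\label{def:Q}
An invariant family $U$ consists of subspaces $\cN_g\subset U_g\subset\R^{h_g}$ with $A^*_{vg}U_g\subset U_v$ for all $g\to v$, where $U_o=0$. Put
\[
\beta_g=h_g-\dim U_g,\qquad\alpha_\ell=\sum_{\ell(g)=\ell}\beta_g,\qquad\alpha_{L+1}=M,
\]
\[
Q(U)=\sum_g\big\{(\alpha_{\ell(g)+1}-\beta_g)(h_g+r_g-\beta_g)+n_g\beta_g\big\}.
\]
Let $\cU$ be the set of invariant families with $\beta_g\le\alpha_{\ell(g)+1}$ for all $g$. Let $\cU'$ be the set of invariant families with $\beta_g\le\alpha_{\ell(g)+1}$ for linear $g$ and $U_g=\cN_g$ for switching $g$. Define
\[
\lambda_0=\min\Big\{\frac{Q(U)}6+\frac{Q(U')}3:\ U\in\cU,\ U'\in\cU',\ U\supset U'\Big\}.
\]
Let $\theta_0$ be the largest value of $k+l-1$, with $k,l\ge1$, over the chains
\begin{equation}\label{chain}
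U^1\supsetneq\dots\supsetneq U^k\supset U'^1\supsetneq\dots\supsetneq U'^l,\qquad U^i\in\cU,\quad U'^j\in\cU',
\end{equation}
in which every pair $(U^i,U'^j)$ attains $\lambda_0$. The symbol $\supset$ allows equality.
\end{definition}

There is always a pair $U\supset U'$. Take $U_g=\ker P_g^*$ and, for linear $g$, take $U'_g=\bigcap_v(A^*_{vg})^{-1}U'_v$.

\begin{theorem}\label{th:alg}
Assume $\rank R_g^*=1$ for every switching group $g$. Then
\[
\Phi(w)=\|R_o-R_o^*\|^2+\sum_{g\ {\rm switching}}s_2(R_g)^3
\]
has threshold $\lambda_0$ and order $\theta_0$ at $w^*$.
\end{theorem}

\begin{pf}
{\bf Step 1. Auxiliary outputs.}
For each switching $g$, choose an $(h_g-1)\times h_g$ matrix $E_g^*$ with kernel $\im R_g^*$, and let $E_g$ be a new variable near $E_g^*$. For $w$ close to $w^*$ and small $\eta$, consider the set of $E_g$ with $\|E_gR_g\|\lesssim\eta$. It is empty unless $s_2(R_g)\lesssim\eta$, because $E_g$ has $h_g-1$ singular values bounded below. If $s_2(R_g)\lesssim\eta$, the condition amounts to $\|E_gu\|\lesssim\eta$ for the leading left singular vector $u$ of $R_g$. The set then has volume $\asymp\eta^{h_g-1}$.

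Let $\tau$ be a large multiple of $3$. Give each switching $g$ one more successor $g^+$, of size $h_g-1$, with $A_{g^+g}=E_g$ and $R_{g^+}=E_gR_g$. Let $G_g$ be the block column of all $A_{vg}$, including $v=g^+$. Define
\[
O_o=I,\qquad O_{g^+}=\delta^{1/3}I,\qquad \hat O_g=\bigoplus_{g\to v}O_v,\qquad O_g=\hat O_gG_g .
\]
Let $\Omega$ be the set of $(w,E)$ near $(w^*,E^*)$ with $\|O_gS_g-O_g^*S_g^*\|\le\delta$ for all $g$. Up to constants, this says that $\|R_o-R_o^*\|\le\delta$ and $\|E_gR_g\|\le\delta^{2/3}$. Such constants are absorbed by a bounded shift of $\tau$. Put $m=\sum_{g\ {\rm switching}}(h_g-1)$. Taking $\varepsilon=\delta^2$ and $\eta=\delta^{2/3}$, we see that it suffices to prove
\begin{equation}\label{goal}
\Vol\Omega\asymp\delta^{2\lambda_0+2m/3}\tau^{\theta_0-1}.
\end{equation}
We need the upper bound for one neighborhood and the lower bound for every neighborhood.

Suppose that each group has a profile $b_g$ of length $h_g$. Give $o$ the constant profile $0$ and $g^+$ the constant profile $\tau/3$. Put $\beta_v(t)=\#\{j:b_{v,j}\le t\}$ and $\alpha_g(t)=\sum_{g\to v}\beta_v(t)$, and define the cost
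\[
c(t)=\sum_g\big\{(\alpha_g(t)-\beta_g(t))_+(h_g+r_g-\beta_g(t))+n_g\beta_g(t)\big\}\ge0 .
\]
If $t<\tau/3$ and the $\beta_g(t)$ are the codimensions of some $U\in\cU$, then $c(t)=Q(U)$. If $t\ge\tau/3$ and they are the codimensions of some $U'\in\cU'$, then $c(t)=Q(U')+m$. Indeed, for switching $g$ we then have $h_g+r_g-\beta_g=1$ and
\[
\alpha_g(t)=\alpha_{\ell(g)+1}+h_g-1\ge\beta_g .
\]
The inequality holds because $U'_v\subset\ker P_v^*$ gives $\alpha_{\ell(g)+1}\ge\rank P_g^*\ge r_g$.

\medskip\noindent{\bf Step 2. The volume for given profiles.}
To each point of $\Omega$, assign profiles with
\[
\max\{s_j(O_g),\delta\}\asymp e^{-b_{g,j}}
\]
by rounding logarithms. We take $b_{g,j}=0$ for $j\le r_g$, which is possible since $\rank P_g^*\ge r_g$. We claim that the points with given profiles have volume $\lesssim\exp(-\sum_tc(t))$.

Select $r_g$ columns $J_g$ of $R_g$ such that $P_g^*J_g^*$ has rank $r_g$. Every block of $O_gR_g$ is a block of some $O_{g'}S_{g'}$, so $O_gJ_g=O_g^*J_g^*+O(\delta)$ on $\Omega$. Fix the matrices $G_v$ of all later layers, which fixes $\hat O_g$. Take one point of $\Omega$ with these $G_v$, and let $F$ be its value of $G_gJ_g$. Then $s_{r_g}(\hat O_gF)\gtrsim1$, and every point of $\Omega$ with these $G_v$ satisfies
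\[
\hat O_g(F,G_g)=O_g(J_g,I)+O(\delta).
\]
After an orthogonal change of coordinates, $\|\hat O_gy\|+\delta\|y\|\asymp\|D_ay\|$, where $a$ merges the profiles of the successors of $g$. Lemma \ref{lem:up} therefore bounds the volume of the possible $G_g$.

Once all $G_g$ are fixed, two possible values of $S_g$ differ by a bounded matrix $S$ with $\|O_gS\|\le2\delta$. So $S_g$ lies in a set of volume
\[
\lesssim\prod_je^{n_g(b_{g,j}-\tau)}=\exp\Big(-n_g\sum_t\beta_g(t)\Big).
\]
The claim follows from Fubini's theorem.

\medskip\noindent{\bf Step 3. The upper bound.}
The \emph{state} at time $t$ consists of $(\beta_g(t))_g$ and the phase, which is first if $t<\tau/3$ and second otherwise. Each state occupies an interval of times. We claim that, for a small enough neighborhood and a large enough $T_0$, the states lasting at least $T_0$ are the codimensions of a chain \eqref{chain}. The first phase gives the $U^i$ and the second gives the $U'^j$.

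Suppose not. Then there are points converging to $(w^*,E^*)$ with one fixed list of states that comes from no chain, and with the durations of these states tending to infinity. For each state in the list, let $t_n$ be the midpoint of its interval. Its distance from $0$, $\tau/3$, $\tau$ and all $b_{v,j}$ tends to infinity. Along a subsequence, the span of the last $h_v-\beta_v$ right singular vectors of $O_v$ converges to a subspace $U_v$. These subspaces decrease along the list. The gap in the singular values shows that
\[
u\in U_v\iff u=\lim u_n\mbox{ for some }u_n\mbox{ with }\|O_vu_n\|=O(e^{-t_n}).
\]
This gives $U_o=0$. It also gives $A^*_{vg}U_g\subset U_v$, since $O_vA_{vg}$ is a block of $O_g$. If $R_g^*y\in\cN_g$, then $O_g^*R_g^*y=0$ and so $O_gR_gy=O(\delta)$. Hence $\cN_g\subset U_g$. In the second phase $U_{g^+}=0$, so that $U_g\subset\ker E_g^*\cap\ker P_g^*=\cN_g$ for switching $g$. Finally, $s_j(O_g)\lesssim s_j(\hat O_g)$ gives $\beta_g\le\alpha_g$. We have produced a chain, a contradiction.

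The remaining states last for a bounded total time, so they affect the estimate only by a constant factor. Fix a list of long states. Let $U$ minimize $Q$ among its first-phase members, and suppose that $k$ members attain this minimum. Define $U'$ and $l$ likewise for the second phase. Sum the bound of Step 2 over all durations. The durations of the nonminimal states give convergent geometric series, so the sum is
\[
\lesssim\tau^{k+l-2}\,\delta^{Q(U)/3+2(Q(U')+m)/3}.
\]
If $(U,U')$ attains $\lambda_0$, then $k+l-1\le\theta_0$. Otherwise the exponent of $\delta$ is larger than in \eqref{goal}. There are finitely many lists, so the upper bound follows.

\medskip\noindent{\bf Step 4. The lower bound.}
Take a chain \eqref{chain} attaining $\theta_0$. Give its members positive integer durations, with total $\tau/3$ for the $U^i$ and $2\tau/3$ for the $U'^j$. There are $\asymp\tau^{\theta_0-1}$ choices. Each defines decreasing families $U(t)$, and profiles $b_g$ with $\beta_g(t)=h_g-\dim U_g(t)$.

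We have $U_g^1\cap\im R_g^*=\cN_g$. So we can fix a basis of $\R^{h_g}$, independent of the durations, with two properties. The first $r_g$ vectors span a complement of $\cN_g$ in $\im R_g^*$, and $U_g(t)$ is spanned by the vectors with $b_{g,j}>t$.

Starting from the output, we choose $G_g=G_g^*+O(\kappa)$ together with $T_g=I+O(\kappa)$ such that
\begin{align}
\|O_gT_gy\|+\delta\|y\|&\asymp\|D_{b_g}y\|&&(y\in\R^{h_g}),\label{ind1}\\
(O_gT_g-O_g^*)y&=O(\delta\|y\|)&&(y\in\im R_g^*).\label{ind2}
\end{align}
For $o$ and $g^+$, these hold with $T=I$. Suppose that they hold for the successors of $g$. Let $a$ merge their profiles, ordering the rows accordingly, and put $\hat T=\bigoplus_{g\to v}T_v$.

We check the hypotheses of Lemma \ref{lem:low} for $G_g^*$. We have $\beta_g(t)\le\alpha_g(t)$ by Definition \ref{def:Q} and Step 1. Invariance of $U(t)$ at $t=a_i$ gives $(G_g^*)_{ij}=0$ when $a_i<b_j$. The first $r_g$ columns are independent on the rows with $a_i=0$. Otherwise, a nonzero vector in the chosen complement of $\cN_g$ would be mapped into every $U_v(0)$, and so would lie in $\ker P_g^*$. After permuting these rows, the leading minor is nonzero.

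Take $G$ and $T_g$ from Lemma \ref{lem:low}, and put $G_g=\hat TG$. This changes volumes by a bounded factor. Part (i) of the lemma gives \eqref{ind1}. Since $A_{vg}^*$ maps $\im R_g^*$ into $\im R_v^*$, part (ii) gives, for each of the first $r_g$ basis vectors $y$,
\[
O_gT_gy=\hat O_g\hat TG_g^*y+O(\delta)=O_g^*y+O(\delta).
\]
For $y\in\cN_g$ we have $O_g^*y=0$ and $D_{b_g}y=\delta y$. This completes \eqref{ind2}.

Finally, take $S_g=T_g(S_g^*+S)$ with $|S_{ji}|\le\kappa e^{b_{g,j}-\tau}$. By \eqref{ind1} and \eqref{ind2}, $O_gS_g=O_g^*S_g^*+O(\delta)$. For small $\kappa$, the resulting set lies in any prescribed neighborhood, and its volume is
\[
\gtrsim\exp\Big(-\sum_tc(t)\Big)=\delta^{2\lambda_0+2m/3}.
\]
By \eqref{ind1}, a point determines its profiles, and hence the durations, up to a bounded error. So the sets for different durations have bounded overlap. Summing over them proves \eqref{goal}.
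\end{pf}

\section{Multiple-layered neural networks with ReLU units}

Call a hidden unit $i$ \emph{dead} if $z_i(x,w^*)<0$ on $X$, \emph{linear} if $z_i(x,w^*)>0$ on $X$, and \emph{switching} otherwise. Dead units stay dead near $w^*$, and we delete them. We assume that no layer becomes empty.

\begin{definition}
The linear units of a layer, if there are any, form one linear group. Two switching units of a layer belong to the same switching group if their functions $z_i(\cdot,w^*)$ are positive multiples of each other. For a switching group $g$, write $z_{g,i}(x,w^*)=u^*_{g,i}\zeta_g(x)$ with $u^*_{g,1}=1$, and let $\chi_g^*(x)$ be the indicator of $\zeta_g(x)>0$.
\end{definition}

Let $A_{vg}$ and $B_v$ be the blocks of the weights and biases. Take gates $\chi_g\in\{0,1\}$ for the switching groups, and put $\chi_g=1$ for the linear groups. The gated network $Z(x,\chi,w)$ is defined by
\[
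Z_g=A_g^{(1)}x+B_g\quad(\ell(g)=1),\qquad Z_v=\sum_{g\to v}\chi_gA_{vg}Z_g+B_v .
\]
Let $c_v$ be the value of $Z_v$ when $x=0$ and all switching gates are $0$. Replacing the biases $B_v$ by the $c_v$ is a triangular change of variables. Let $S_g$ consist of $A_g^{(1)}$ if $\ell(g)=1$, together with $c_g$ if $g$ is switching. Thus
\begin{equation}\label{ng}
n_g=N\cdot{\bf 1}[\ell(g)=1]+{\bf 1}[g\mbox{ is switching}].
\end{equation}
In the notation of Section \ref{sec:lin}, expanding the recursion gives
\[
Z_o=c_o+R_o\phi_o(x,\chi),\qquad Z_g=R_g\phi_g(x,\chi)\quad(g\mbox{ switching}).
\]
The entries of $\phi_o$ are the monomials $x_j\chi_{g_1}\cdots\chi_{g_L}$ for paths starting in the first layer, and $\chi_{g_\ell}\cdots\chi_{g_L}$ for paths starting at a switching group. The entries of $\phi_g$ are defined in the same way from paths ending at $g$, with the factor $\chi_g$ omitted. In each vector the monomials are distinct, because a layer has at most one linear group.

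Let $d_i(x)\in\R^M$ be the derivative of the true network with respect to the output of unit $i$, with the later gates held at $\chi^*(x)$. An interior point $x$ of $X$ is a \emph{good zero} of $g$ if $\zeta_g(x)=0$, all other $\zeta_{g'}(x)$ are nonzero, and
\[
\sum_{i\in I}u^*_{g,i}d_i(x)\ne0\quad\mbox{for every nonempty proper subset $I$ of $g$}.
\]
Put $\psi_g(x)=(1,x,(\zeta_{g'}(x)_+)_{g'})$, where $g'$ runs over the switching groups of earlier layers. Then $\zeta_g$ is a linear function of $\psi_g$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The constant $1$ and the entries of $\phi_o(x,\chi^*(x))$ are linearly independent in $L^2(X)$.
\item[(A2)] For each switching $g$ and each $\chi$, the affine function $Z_{g,1}(\cdot,\chi,w^*)$ is not identically zero.
\item[(A3)] For each switching $g$ with $h_g\ge2$, the vectors $\psi_g(x)$ at the good zeros of $g$ span a hyperplane.
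\end{itemize}
The groups may have any size, and a whole group may cancel ($r_g=0$). The assumptions are verified for one hidden layer in Corollary \ref{cor:three}, and for networks of every depth in Example \ref{ex:deep}.

\begin{remark}\label{rem:A1}
The following implies (A1): for each set $\Sigma$ of switching groups with at most one member per layer, the other gates can be fixed so that all $2^{|\Sigma|}$ settings of the gates in $\Sigma$ occur on sets of positive measure. Indeed, a relation has the form $\sum_\Sigma p_\Sigma(x)\prod_{g\in\Sigma}\chi_g=0$ with affine $p_\Sigma$, and it holds identically in $x$ for each such setting. If $\Sigma$ is maximal with $p_\Sigma\neq0$, the alternating sum over its settings gives $p_\Sigma=0$.
\end{remark}

\begin{theorem}\label{th:red}
Under (A1)--(A3), we have $\rank R_g^*=1$ for every switching $g$, and near $w^*$
\[
K(w)\asymp\|c_o-c_o^*\|^2+\|R_o-R_o^*\|^2+\sum_{g\ {\rm switching}}s_2(R_g)^3 .
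\]
\end{theorem}

\begin{pf}
{\bf Step 1. The quadratic terms are $\lesssim K$.}
By (A2), each $\zeta_g$ is nonzero almost everywhere. So, for small $\kappa>0$, the Gram matrix in (A1) remains positive definite on $\{x\in X:|\zeta_g(x)|\ge\kappa\mbox{ for all }g\}$. On this set $f(x,w)=Z_o(x,\chi^*(x),w)$ for $w$ near $w^*$. The bound follows.

\medskip\noindent{\bf Step 2. The cubic terms are $\lesssim K$.}
Put $\eta=K(w)^{1/3}$, and let $\bar x$ be a good zero of $g$. By (A2), there are affine coordinates $(y,t)$ centered at $\bar x$ such that $\zeta_g=t$ on a small box. For $w$ near $w^*$, all units outside $g$ keep their signs on the box. Unit $i$ of $g$ is active for $t>t_i(y)$, where $t_i$ is affine and tends to $0$ as $w\to w^*$.

Fix $y$. The points $t_i(y)$ and $0$ divide the segment from $\min_it_i(y)$ to $\max_it_i(y)$ into at most $h_g$ intervals. On each interval, the set $I$ of active units of $g$ is nonempty and proper, and $f(\cdot,w)-f(\cdot,w^*)$ is affine in $t$. Its slope is
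\[
\sum_{i\in I}u^*_{g,i}d_i(\bar x)+o(1)\quad(t<0),\qquad
-\sum_{i\notin I}u^*_{g,i}d_i(\bar x)+o(1)\quad(t>0).
\]
These slopes are bounded away from zero. Integrating over the longest interval and then over $y$ gives
\[
K\gtrsim\int|t_i(y)-t_1(y)|^3dy\gtrsim|t_i(0)-t_1(0)|^3 .
\]
Thus there is a point $\bar x(w)=(0,t_1(0))$, tending to $\bar x$, at which
\begin{equation}\label{zero}
z_{g,1}=0,\qquad z_{g,i}=O(\eta).
\end{equation}

We now prove, by induction on the layer, that each switching $g$ has a bounded vector $u_g(w)$ with
\begin{equation}\label{rankone}
Z_g(x,\chi,w)=u_gZ_{g,1}(x,\chi,w)+O(\eta)\qquad\mbox{for all }x\in X\mbox{ and all }\chi .
\end{equation}
This is trivial if $h_g=1$. Otherwise, put $\Psi=(1,x,(\chi_{g'}Z_{g',1})_{g'})$, indexed as $\psi_g$ is. The induction hypothesis and the recursion give $Z_{g,i}=\xi_i(w)\cdot\Psi+O(\eta)$, where $\xi_i(w)$ does not depend on $x$ or $\chi$.

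By (A3), choose good zeros $x_1,\dots,x_d$, and a point $x_0$ at which no $\zeta_{g'}$ vanishes, so that the $\psi_g(x_k)$ form a basis. Put $u_{g,i}=z_{g,i}(x_0,w)/z_{g,1}(x_0,w)$ and $x_0(w)=x_0$. By \eqref{zero}, we have $(\xi_i-u_{g,i}\xi_1)\cdot\Psi=O(\eta)$ at each $(x_k(w),\chi^*(x_k))$. These values of $\Psi$ converge to a basis. Hence $\xi_i-u_{g,i}\xi_1=O(\eta)$, which proves \eqref{rankone}.

Comparing coefficients in \eqref{rankone} gives $s_2(R_g)\lesssim\eta$. At $w=w^*$, this and (A2) give $\rank R_g^*=1$.

\medskip\noindent{\bf Step 3. The upper bound for $K$.}
Now let $\eta^3$ denote the right side in the theorem. Let $\rho_g$ be the first row of $R_g$, so that $\rho_g^*\ne0$. The $2\times2$ minors of $R_g$ are $O(\eta)$. Hence $R_g=u_g\rho_g+O(\eta)$, with $u_g$ close to the positive vector $u_g^*$. For a large constant $C$, put
\[
Y=\bigcup_{g\ {\rm switching}}\ \bigcup_\chi\{x\in X:|Z_{g,1}(x,\chi,w)|\le C\eta\}.
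\]
By (A2), $\Vol Y\lesssim\eta$. Call a function of $x$ \emph{negligible} if it is $O(\eta)$ on $X$ and vanishes outside $Y$. Its squared $L^2$ norm is then $O(\eta^3)$. The $O(\eta)$ bounds below do not depend on $C$, so $C$ may be chosen last.

Let $\chi_g(x)$ be the indicator of $z_{g,1}(x,w)>0$. We claim that $z_v(x,w)-Z_v(x,\chi(x),w)$ is negligible for every $v$. It is zero in the first layer. If the claim holds for a switching $g$, then $z_g=u_gz_{g,1}+O(\eta)$. So the units of $g$ have a common sign unless they are all $O(\eta)$, in which case $x\in Y$. Thus $(z_g)_+-\chi_gZ_g$ is negligible, and the claim passes to the next layer.

Also $Z_o(x,\chi,w)-Z_o(x,\chi,w^*)=O(\eta^{3/2})$. It therefore remains to show that $Z_o(x,\chi(x),w^*)-f(x,w^*)$ is negligible.

Put $\chi'_g=\chi_g$ if $r_g=1$, and $\chi'_g=\chi_g^*$ if $r_g=0$. If $r_g=0$, then $\im R_g^*=\cN_g$, so the coefficients in $Z_v(\cdot,\cdot,w^*)$ of the monomials containing $\chi_g$ lie in $\cN_v$. We have $\cN_v=0$ for $v=o$ and for switching $v$ with $r_v=1$. For these $v$,
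\begin{equation}\label{gates}
Z_v(x,\chi,w^*)=Z_v(x,\chi',w^*).
\end{equation}
Let $r_g=1$. The blocks of $P_gR_g$ are blocks of $R_o$, so
\[
(P_gu_g)\rho_g=(P_g^*u_g^*)\rho_g^*+O(\eta),\qquad P_g^*u_g^*\ne0 .
\]
Hence $\rho_g=\nu\rho_g^*+O(\eta)$ with $\nu$ close to $1$. By \eqref{gates},
\begin{equation}\label{lead}
z_{g,1}(x,w)=\nu Z_{g,1}(x,\chi'(x),w^*)+O(\eta).
\end{equation}
We show by induction on the layer that $z_v(x,w^*)-Z_v(x,\chi'(x),w^*)$ is negligible. To pass a switching group $g$, we need $(\chi_g^*-\chi_g')\zeta_g$ to be negligible. It is zero if $r_g=0$. If $r_g=1$, then \eqref{lead} and the induction hypothesis give $z_{g,1}(x,w)=\nu\zeta_g(x)+O(\eta)$. So the two gates differ only where $\zeta_g(x)=O(\eta)$ and $x\in Y$, as required. The case $v=o$, together with \eqref{gates}, finishes the proof.
\end{pf}

\begin{theorem}[Main Theorem]\label{th:main}
Consider a ReLU network of any depth and any widths, and a true parameter $w^*$ satisfying (A1)--(A3). With Definition \ref{def:Q} and \eqref{ng}, the learning coefficient at $w^*$ and its order are
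\[
\lambda=\frac M2+\min_{\substack{U\in\cU,\ U'\in\cU'\\ U\supset U'}}\Big\{\frac{Q(U)}6+\frac{Q(U')}3\Big\},\qquad\theta=\theta_0 .
\]
\end{theorem}

\begin{pf}
By Theorem \ref{th:red}, $K\asymp\|c_o-c_o^*\|^2+\Phi$, and the hypothesis of Theorem \ref{th:alg} holds. The $M$ coordinates of $c_o$ do not occur in $\Phi$, so they add $M/2$ to its threshold.
\end{pf}

We now specialize to the model of \cite[Theorem 6]{Ao25}, which has no output bias.

\begin{corollary}\label{cor:three}
Let $f=A^{(2)}(A^{(1)}x+B^{(1)})_+$. Assume that the switching groups have distinct hyperplanes meeting the interior of $X$. Assume also that $\sum_{i\in I}u_{g,i}^*d_i\ne0$ for every nonempty proper subset $I$ of a switching group, where $d_i$ is the $i$th column of $A^{*(2)}$. Put $S_g=(A_g^{(1)},B_g)$ and
\[
\mu_g=\frac12\min_\beta\big\{(M-\beta)(h_g+r_g-\beta)+(N+1)\beta\big\},
\]
where $\beta$ runs over the integers with $\rank A_{og}^*\le\beta\le\min\{M,h_g+r_g-\rank S_g^*\}$. Let $\theta_g$ be the number of minimizers. Then
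\[
\lambda=\sum_{g\ {\rm linear}}\mu_g+\sum_{g\ {\rm switching}}\frac{\mu_g+M+N(h_g+r_g-1)}3,\qquad
\theta=1+\sum_g(\theta_g-1).
\]
\end{corollary}

\begin{pf}
Remark \ref{rem:A1} gives (A1), and (A2) and (A3) are immediate. Here $c_o$ is absent, and the constant monomial belongs to the source of the linear group. The proof of Theorem \ref{th:red} then gives $K\asymp\Phi$, with $n_g=N+1$ for all $g$.

The $U_g$ are arbitrary subspaces between $\cN_g$ and $\ker A_{og}^*$, and $Q$ is a sum over the groups. In $Q(U')$, a switching group has $\beta_g=h_g+r_g-1$ and contributes $M+N(h_g+r_g-1)$. Each summand is strictly convex in $\beta_g$, so $\theta_g\le2$. A longest chain has one strict step for each group with $\theta_g=2$.
\end{pf}

The number $\mu_g$ is the local coefficient of reduced rank regression \cite{Tr}. When $A_{og}^*$ and $S_g^*$ both have rank $r_g$, it is the summand in \cite[Theorem 6]{Ao25}. If every switching group is a single unit, the corollary gives $\lambda=\sum_g\mu_g$. For larger groups this sum can be too small.

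\begin{example}
Let $X=[-1,1]$ and $f=a_1(b_1x+c_1)_++a_2(b_2x+c_2)_+$, with $a_i^*=1/2$, $b_i^*=1$ and $c_i^*=0$. There is one group, with $h_g=2$ and $r_g=1$. The formula of \cite{Ao25}, applied at this parameter, gives $\mu_g=1$. In fact
\[
K\asymp(a_1b_1+a_2b_2-1)^2+(a_1c_1+a_2c_2)^2+|c_1/b_1-c_2/b_2|^3,
\]
and $\lambda=4/3$.
\end{example}

\begin{example}\label{ex:deep}\rm
Take a network with widths $k_0=N,k_1,\dots,k_L,k_{L+1}=M$ and weights $\bar A^{(\ell)}$. Assume that $\bar A^{(1)}$ has rank $k_1$. For $2\le\ell\le L$, assume that every open half-space of $\R^{k_\ell}$ with $0$ on its boundary contains at least two columns of $\bar A^{(\ell)}$. This is an open condition. It holds, for instance, if each signed coordinate vector occurs twice as a column. Let the parameters be generic within this set, and let $X$ be a large ball.

Split each hidden unit $g$ into $h_g\ge1$ copies. The copies have the same incoming weights and bias, and they share the outgoing weights according to a positive probability vector $p_g$. Let $H_\ell$ be the new widths.

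We verify the assumptions. After any one column of $\bar A^{(\ell)}$ is deleted, $2\le\ell\le L$, the strictly positive combinations of the others still cover $\R^{k_\ell}$. Solving backwards from layer $L$, we can therefore prescribe one $\zeta_g$ in each layer arbitrarily and keep all the others positive. Remark \ref{rem:A1} gives (A1), and generic biases give (A2).

For (A3), note that $d_i=p_{g,i}\bar d_g$, where generically $\bar d_g\ne0$ when all later gates are $1$. Suppose that $\xi\cdot\psi_g$ vanishes at the good zeros of $g$. Subtracting a multiple of $\zeta_g$, we may assume that it vanishes on the region where all earlier gates are $1$. Let $g'$ be a group of the latest layer in which $\xi$ has a nonzero coefficient, with $\xi_{g'}\ne0$. There is a good zero of $g$ at which only $\zeta_{g'}$ is negative. At that point $\xi\cdot\psi_g=-\xi_{g'}\zeta_{g'}\ne0$, a contradiction. So all $\xi_{g'}$ vanish, and then $\xi=0$. This proves (A3).

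Here $r_g=1$ and $\cN_g=0$, so $U'=0$. The $U_g$ are arbitrary subspaces of $p_g^\perp$. Theorem \ref{th:main} gives
\[
\lambda=\frac M2+\frac13\sum_{\ell=0}^Lk_\ell H_{\ell+1}
+\frac16\min_\beta\Big\{\sum_{\ell=0}^Lk_\ell\alpha_{\ell+1}+\sum_g(\alpha_{\ell(g)+1}-\beta_g)(h_g-\beta_g)\Big\}.
\]
The minimum is over the integers $1\le\beta_g\le\min\{h_g,\alpha_{\ell(g)+1}\}$. The order $\theta$ is the size of a largest coordinatewise chain of minimizers.

Suppose that $k_{\ell-1}>H_{\ell+1}+h_g-3$ for every $\ell$ and every $g$ in layer $\ell$. Then the expression in braces increases strictly with each $\beta_g$. Hence $\theta=1$ and
\[
\lambda=\frac12\Big(M+\sum_{\ell=0}^Lk_\ell k_{\ell+1}\Big)+\sum_{\ell=1}^L(H_\ell-k_\ell)\,\frac{2k_{\ell-1}+k_{\ell+1}-1}6 .
\]
\end{example}

We finally consider all parameters realizing the true function together. The next theorem does not use (A1)--(A3). Its upper bound is a volume form of Rissanen's lower bound for coding \cite{Ri}.

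\begin{theorem}\label{th:global}
Let $X$ be semialgebraic, and let $W$ be a compact parameter set. For almost every $w^*$ in the interior of $W$,
\[
\Vol\{w\in W:K(w)\le\varepsilon\}\asymp\varepsilon^{D/2},
\]
where $D$ is the rank of the Fisher information matrix at $w^*$. Thus the global learning coefficient is $D/2$, its order is $1$, and it is attained at $w^*$.
\end{theorem}

\begin{pf}
For a strict sign pattern of the hidden units, the parameters for which it occurs in the interior of $X$ form a semialgebraic set. So almost every parameter has a neighborhood with three properties. The set of occurring patterns is constant. No affine piece of a hidden $z_i$ vanishes identically. The polynomial map $\Pi(w)$, which lists the affine pieces of $f$ for the occurring patterns, has constant rank $D$. The Fisher matrix has the same kernel as $d\Pi$.

By the rank theorem, there is a small closed box with coordinates $(y,y')$, $y\in\R^D$, on which $\Pi$ is a bi-Lipschitz function of $y$ alone. For fixed $y$ and interior $x$, the value $f(x,w)$ is continuous in $y'$ and lies in a finite set. So $f(\cdot,w)=f_y$ depends only on $y$. After shrinking the box, $\|f_y-f_{\tilde y}\|_{L^2}\asymp\|y-\tilde y\|$. The upper estimate holds because $f$ is Lipschitz in $w$. The lower one holds because each pattern persists on a fixed ball in $X$. This gives the lower bound on the volume, within any neighborhood of $w^*$.

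For $w\in W$, choose measurably a point $\pi(w)$ of the $y$-box that minimizes $\|f(\cdot,w)-f_y\|_{L^2}$. Let $\mu$ be the image under $\pi$ of Lebesgue measure on $W$. If $K(w)\le\varepsilon$, then $\|\pi(w)-y^*\|\lesssim\sqrt\varepsilon$. By the differentiation theorem for finite measures, the ball of radius $\delta$ about $y^*$ has $\mu$-measure $O(\delta^D)$ for Lebesgue almost every $y^*$. Countably many boxes cover almost all parameters, which completes the proof.
\end{pf}

As in \cite{NW}, a narrower true network can be completed by dead units, whose parameters range over an open set. By Fubini's theorem, Theorem \ref{th:global} therefore applies to almost every narrower network that has such a completion in the interior of $W$. For almost every such network in Example \ref{ex:deep}, the global coefficient is $\frac12(M+\sum_\ell k_\ell k_{\ell+1})$, by the case $h_g=1$. The split parameter realizes the same function, and its coefficient is larger by at least $\frac13\sum_\ell k_{\ell-1}(H_\ell-k_\ell)$.

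\section{Softmax function}

Let $M\ge2$, and put $\tilde f=(f_2-f_1,\dots,f_M-f_1)$. This is a ReLU network with $M-1$ outputs. The reduction to these differences is \cite[Theorem 7]{Ao25}.

\begin{theorem}
Consider the model with Gaussian noise around ${\rm Softmax}(f(x,w))$, or the classification model with these class probabilities. If $\tilde f$ satisfies (A1)--(A3) at $w^*$, then $\lambda$ and $\theta$ are given by Theorem \ref{th:main} applied to $\tilde f$.
\end{theorem}

\begin{pf}
Softmax is a diffeomorphism from the differences $\tilde f\in\R^{M-1}$ onto the open simplex. Near $w^*$, the values of $\tilde f$ stay in a compact set. So in both models $K\asymp\int_X\|\tilde f(x,w)-\tilde f(x,w^*)\|^2q(x)dx$. Subtract the first output row and bias from the others. This is an invertible linear change of parameters, after which the first row and bias no longer occur.
\end{pf}

\section{Conclusion}

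We obtained the local learning coefficient and its order for ReLU networks of arbitrary depth. The error function is comparable to the squared error in the path products, plus one cubic term for each switching group. The exponents $1/2$ and $1/3$ of these terms produce the weights $1/6=1/2-1/3$ and $1/3$ in the formula. The resulting values can be used to test numerical estimators on nonlinear deep networks. In the family of Example \ref{ex:deep}, they show that switching a redundant unit off is strictly more efficient than using it as a copy.

The local formula is proved only under (A1)--(A3). It does not cover parameters with linearly dependent path activations, parameters at which a proper part of a group cancels, or pairs of switching units with the same zero set and opposite signs. These cases remain to be treated for deep networks.

\begin{thebibliography}{99}
\bibitem{Ao24} M. Aoyagi, Consideration on the learning efficiency of multiple-layered neural networks with linear units, \emph{Neural Networks} 172 (2024).
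\bibitem{Ao25} M. Aoyagi, Singular leaning coefficients and efficiency in learning theory, arXiv:2501.12747.
\bibitem{AW} M. Aoyagi and S. Watanabe, Stochastic complexities of reduced rank regression in Bayesian estimation, \emph{Neural Networks} 18 (2005).
\bibitem{FA} K. Fukumizu and S. Amari, Local minima and plateaus in hierarchical structures of multilayer perceptrons, \emph{Neural Networks} 13 (2000).
\bibitem{Ka} R. E. Kalman, Mathematical description of linear dynamical systems, \emph{SIAM J. Control} 1 (1963).
\bibitem{Ku} Y. Kurumadani, Upper bounds for local learning coefficients of three-layer neural networks, arXiv:2603.12785.
\bibitem{Lau} E. Lau, Z. Furman, G. Wang, D. Murfet and S. Wei, The local learning coefficient: a singularity-aware complexity measure, \emph{AISTATS}, PMLR 258 (2025).
\bibitem{NW} S. Nagayasu and S. Watanabe, Bayesian free energy of deep ReLU neural network in overparametrized cases, arXiv:2303.15739.
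\bibitem{LR} S. Pepin Lehalleur and R. Rim\'anyi, Geometry of fibers of the multiplication map of deep linear neural networks, arXiv:2411.19920.
\bibitem{Ri} J. Rissanen, Universal coding, information, prediction, and estimation, \emph{IEEE Trans. Inform. Theory} 30 (1984).
\bibitem{SG} P. Stock and R. Gribonval, An embedding of ReLU networks and an analysis of their identifiability, arXiv:2107.09370.
\bibitem{Tr} Z. Treisman, Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression, arXiv:2612.21638.
\bibitem{Wa} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.
\bibitem{XD} W. Xu and S. S. Du, Over-parameterization exponentially slows down gradient descent for learning a single neuron, arXiv:2302.10034.
\bibitem{ZGJ} M. Zhou, R. Ge and C. Jin, A local convergence theory for mildly over-parameterized two-layer neural network, arXiv:2102.02410.
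\end{thebibliography}

\end{document}
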